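# Dimension-free minimax risk of Lipschitz regression on manifolds with nonnegative Bakry–Émery curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**

The estimation of a 1-Lipschitz regression function of a response $Y\in[-1,1]$ on a random object $X$ valued in a complete Riemannian manifold is considered. The law of $X$ is known, and has a smooth positive density and nonnegative Bakry–Émery curvature. For every sample size, the minimax integrated squared error is determined up to absolute constants, and a linear kernel estimator with variable bandwidth is shown to attain this order. The constants do not depend on the dimension, the manifold or the design. For the uniform design on a closed homogeneous manifold of nonnegative Ricci curvature, the answer depends only on the Laplace spectrum. It is computed, for all dimensions $d\ge2$ and all sample sizes, on suitably scaled spheres, Stiefel manifolds and rotation groups, and for the standard Gaussian design.

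*Index Terms* — Nonparametric regression, Minimax risk, Riemannian manifolds, Ricci curvature, Variable bandwidth.

## 1 Introduction

Directions, frames and rotations are common regressors, and their sample spaces are closed Riemannian manifolds. Pelletier [19] constructed a kernel regression estimator on any such manifold $M$. He showed that, for a twice differentiable regression function, it converges at the Euclidean rate $n^{-4/(d+4)}$, where $d=\dim M$. Euclidean rates have also been obtained for Fourier series, Bayesian and graph-based methods [14, 6, 13, 20], and for nearest neighbours under doubling conditions [16].

In these results the geometry is hidden in constants that depend on $M$. This matters because the manifolds of interest often have a large dimension. The rotation group $SO(10)$ has dimension 45, and $n^{-4/49}$ still exceeds $0.3$ when $n=10^6$. One would like to know the best achievable error on a given manifold at a given sample size, and whether a kernel estimator achieves it.

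Metric entropy answers the first question abstractly [23], but the entropy of the Lipschitz class must then be found. The closest work we know is that of Bizeul and Klartag [5]. For a standard Gaussian design they obtain the minimax risk $\log d/\log n$ in the range $d^5\le n\le e^{c\sqrt d\log d}$. They also treat isotropic log-concave designs, in a restricted range of $n$ and with matching bounds under a polynomial approximation hypothesis. Infinite-dimensional product designs are studied in [1, 17]. As for the second question, linear estimators in Gaussian models are minimax up to a constant over orthosymmetric quadratically convex sets [9], and up to a logarithm over ellitopes [15].

In this paper we answer both questions for 1-Lipschitz regression functions and responses in $[-1,1]$, under a known smooth positive design density with nonnegative Bakry–Émery curvature. This covers the uniform design on every closed manifold of nonnegative Ricci curvature, and every smooth positive log-concave density on $\mathbb R^d$. Writing $\mu$ for the design, we show that the minimax risk is, up to absolute constants,

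$$\inf_h\left\{\int_M h^2\,d\mu+\frac{N(h)}{n}\right\}.$$

Here $h$ is a bandwidth that varies over $M$, and $N(h)$ counts the eigenvalues below 1 of the form $\int h^2(u^2+|\nabla u|^2)\,d\mu$. The result has three consequences: i) no estimator improves on the best linear kernel estimator by more than an absolute factor; ii) on homogeneous manifolds the risk can be read from the spectrum; and iii) it has a closed form on Stiefel manifolds and for the Gaussian design, with no restriction relating $n$ and $d$. For the uniform design on normal homogeneous manifolds we also treat twice differentiable functions.

The main task is the lower bound. A duality argument produces a Gaussian field whose gradient is bounded in mean square at each point. We turn this field into a random Lipschitz function by running the heat semigroup for a time that varies from point to point. The duality is akin to that between fastest mixing and maximum variance unfolding [21], and eigenvalues of such weighted forms are studied in [8]. The gradient bound for the semigroup is used in [5] to construct Lipschitz functions. It also underlies Milman's theorem [18] that, under the same curvature condition, Lipschitz functions determine the spectral gap up to an absolute factor.

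In Section 2 we define the estimator and establish the duality. In Section 3 we bound the mean integrated squared error, prove the matching lower bound, and evaluate it. We also show that the curvature assumption cannot be dropped. For material on diffusion semigroups we refer to [3].

## 2 Definitions and assumptions

Let $(M,g)$ be a connected complete Riemannian manifold of dimension $d$, without boundary. Closed manifolds are the main case. Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, and let $r(p)=\mathbb E[Y|X=p]$. We use the following assumptions:

(A1) the law $\mu$ of $X$ is known and has a smooth positive density $f$ with respect to the volume measure $v_g$;

(A2) $|Y|\le1$;

(A3) $r$ is 1-Lipschitz;

(A4) $\mathrm{Ric}-\nabla^2\log f\ge-\kappa g$ for some $\kappa\ge0$.

Assumption (A1) is in force throughout. A Lipschitz constant $L$ is handled by replacing $g$ with $L^2g$, which replaces $\kappa$ with $\kappa/L^2$. On a closed manifold, (A4) always holds for some $\kappa$. Nonnegative Bakry–Émery curvature means $\kappa=0$.

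The norm and inner product of $L^2(\mu)$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The minimax risk is

$$\mathcal R_n=\inf_{\hat r}\sup\mathbb E\|\hat r-r\|^2,$$

where the infimum is over all estimators and the supremum is over all laws with design $\mu$ that satisfy (A2) and (A3). The letters $c,C$ denote positive absolute constants, which may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

Let $\Delta_\mu=\Delta+\nabla\log f\cdot\nabla$ and $P_t=e^{t\Delta_\mu}$. By completeness, the form domain of $\Delta_\mu$ is $H^1=\{u\in L^2(\mu):|\nabla u|\in L^2(\mu)\}$. Under (A4), the reverse Poincaré inequality [3, Theorem 4.7.2] gives, for bounded $z$,

$$|\nabla P_tz|^2\le\Big(\kappa+\frac1{2t}\Big)P_t(z^2).\tag{1}$$

A *bandwidth* is a continuous function $h:M\to(0,\infty)$ that lies in $L^2(\mu)$ and has compact sublevel sets. The last two conditions are automatic when $M$ is closed. Put

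$$Q_h(u)=\int_Mh^2\big(u^2+|\nabla u|^2\big)\,d\mu .$$

This form is closed on $\{u\in H^1:Q_h(u)<\infty\}$. Its domain embeds compactly in $L^2(\mu)$, by Rellich's theorem and the bound $\int_{\{h>R\}}u^2d\mu\le Q_h(u)/R^2$. Hence it has an orthonormal basis of eigenfunctions $\phi_j^h$, with eigenvalues $0<\tau_1^h\le\tau_2^h\le\dots\to\infty$. Let $N(h)=\#\{j:\tau_j^h<1\}$. We define the kernel and the regression estimator by

$$K_h(p,p')=\sum_{j\le N(h)}\phi_j^h(p)\phi_j^h(p'),\qquad r_n(p)=\frac1n\sum_{i=1}^nY_iK_h(p,X_i),\tag{2}$$

and we set

$$\rho_n=\inf_h\Big\{\|h\|^2+\frac{N(h)}n\Big\}.\tag{3}$$

This quantity has a dual description. Call a finite orthogonal family $(u_a)$ in $L^2(\mu)$, with $u_a\in H^1$, *admissible* if

(S1) $\sum_a(u_a^2+|\nabla u_a|^2)\le1$ almost everywhere;

(S2) $\|u_a\|^2\le1/n$ for every $a$.

Its *mass* is $\sum_a\|u_a\|^2$. Let $U_n$ be the supremum of the masses of admissible families.

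**Proposition 2.1** *For every $n\ge1$, we have $U_n\le\rho_n\le2U_n$.*

**Proof**

Let $(u_a)$ be admissible and let $h$ be a bandwidth. Orthogonality and (S2) give $\sum_a\langle u_a,\phi\rangle^2\le\|\phi\|^2/n$ for all $\phi$. Splitting each $u_a$ at the index $N(h)$, we obtain

$$\sum_a\|u_a\|^2\le\frac{N(h)}n+\sum_aQ_h(u_a)\le\frac{N(h)}n+\|h\|^2 .$$

This proves the first inequality.

For the second, fix $\varepsilon>0$ and a bandwidth $h_0$ with $\|h_0\|^2\le\varepsilon$. Let $N_0=\#\{j:\tau_j^{h_0}<2\}$. Let $\mathcal T$ be the set of self-adjoint operators $T$ such that

$$0\le T\le I/n,\qquad\sum_j\tau_j^{h_0}\langle T\phi_j^{h_0},\phi_j^{h_0}\rangle\le2N_0/n .$$

This set is convex, and compact in the weak operator topology. Each $T\in\mathcal T$ is of trace class. It can therefore be written $T=\sum_au_a\otimes u_a$, for a countable orthogonal family that satisfies (S2) and $\sum_aQ_{h_0}(u_a)<\infty$. Put $e_T=\sum_a(u_a^2+|\nabla u_a|^2)$.

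For a bounded continuous function $v\ge0$, define the bandwidth $h$ by $h^2=h_0^2+v$, and set

$$G(T,v)=\|h\|^2+\sum_j(2-\tau_j^h)\langle T\phi_j^h,\phi_j^h\rangle=2\operatorname{tr}T+\int_M(h_0^2+v)(1-e_T)\,d\mu .$$

This is finite because $h/h_0$ is bounded. The first expression shows that $G$ is affine and upper semicontinuous in $T$, since only finitely many of its coefficients are positive. The second shows that $G$ is affine in $v$. By the minimax theorem [10],

$$\max_T\inf_vG(T,v)=\inf_v\max_TG(T,v).$$

Given $v$, consider $T=n^{-1}\sum_{\tau_j^h<2}\phi_j^h\otimes\phi_j^h$. Since $Q_h\ge Q_{h_0}$, its rank is at most $N_0$ and it belongs to $\mathcal T$. Moreover $G(T,v)\ge\|h\|^2+N(h)/n\ge\rho_n$.

Hence a single $T\in\mathcal T$ satisfies $G(T,v)\ge\rho_n$ for all $v$. As $v$ may be multiplied by any positive number, $e_T\le1$ almost everywhere. Taking $v=0$ gives $2\operatorname{tr}T+\varepsilon\ge\rho_n$. Finite subfamilies of $(u_a)$ are admissible, so $\operatorname{tr}T\le U_n$. Let $\varepsilon\to0$. □

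**Example 2.2** Let $M$ be closed. For constant $h$, the $\phi_j^h$ are the eigenfunctions of $\Delta_\mu$, and $r_n$ is a Fourier series estimator as in [14]. For $h=\varepsilon h_1$ with $h_1$ smooth and $\varepsilon\to0$, Weyl's law gives $N(h)\sim(2\pi)^{-d}\omega_d\int h^{-d}dv_g$, where $\omega_d$ is the volume of the Euclidean unit ball. The expression in (3) is then asymptotic to

$$\int_M\Big(h^2+\frac{(2\pi)^{-d}\omega_d}{nh^df}\Big)d\mu .$$

This is the Lipschitz analogue of the decomposition in [19, Theorem 3.6].

**Example 2.3** For $q\ge3$ and $1\le k\le q-1$, let $V_{q,k}=SO(q)/SO(q-k)$ be the Stiefel manifold of $q\times k$ matrices with orthonormal columns. It is a sphere for $k=1$, and the rotation group for $k=q-1$. Its dimension is $d=qk-k(k+1)/2$.

Let $g_0$ be the metric induced by the inner product $\frac12\operatorname{tr}(A^TB)$ on $\mathfrak{so}(q)$. We equip $V_{q,k}$ with

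$$g=\tfrac{q-2}2\,g_0 .$$

Up to an absolute factor, this is the metric induced by the Euclidean one when the matrix entries are scaled to have unit variance. On a normal homogeneous space, the Ricci tensor is at least $-1/4$ times the Killing form [22]. Here this reads $\mathrm{Ric}\ge g$. The $g_0$-volume equals $\prod_{i=1}^k\mathrm{vol}(S^{q-i})\ge q^{-d/2}$, so $v_g(V_{q,k})\ge6^{-d/2}$.

## 3 Convergence properties

We first bound the risk of $r_n$ in Theorem 3.1. Two lemmas then lead to the main result, Theorem 3.4. The subsequent statements evaluate the minimax risk.

**Theorem 3.1 (MISE of $r_n$.)** *Assume (A1)–(A3). For every bandwidth $h$, the estimator defined by Eq. (2) satisfies*

$$\mathbb E\|r_n-r\|^2\le2\|h\|^2+\frac{N(h)}n .$$

**Proof**

The mean of $r_n$ is the projection of $r$ on the first $N(h)$ eigenfunctions. The integrated squared bias is therefore

$$\sum_{\tau_j^h\ge1}\langle r,\phi_j^h\rangle^2\le Q_h(r)\le2\|h\|^2 .$$

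Each of the $N(h)$ empirical coefficients has variance at most $n^{-1}\mathbb E[Y^2\phi_j^h(X)^2]\le1/n$. □

The first lemma is a form of the van Trees inequality [12].

**Lemma 3.2** *Let $u_1,\dots,u_J$ be orthogonal functions satisfying (S2), with mass $W$, and let $\xi$ be standard Gaussian in $\mathbb R^J$. Let $r_\xi(p)$ be jointly measurable, and continuously differentiable in $\xi$ with uniformly bounded derivatives $\partial_ar_\xi(p)$. Suppose that, for some $\gamma>0$,*

$$|r_\xi|\le\tfrac12,\qquad\|\partial_ar_\xi\|^2\le\tfrac1n,\qquad\sum_a\langle\mathbb E\,\partial_ar_\xi,u_a\rangle\ge\gamma W .$$

*Given $\xi$, draw the sample with design $\mu$, responses in $\{-1,1\}$ and regression function $r_\xi$. Then every estimator satisfies $\mathbb E\|\hat r-r_\xi\|^2\ge\frac37\gamma^2W$.*

**Proof**

We may assume $|\hat r|\le1$. The joint density of $\xi$ and the sample is proportional to $e^{-|\xi|^2/2}\prod_i(1+Y_ir_\xi(X_i))$. Minus its logarithmic derivative in $\xi_a$ is

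$$S_a=\xi_a-\sum_{i=1}^n\frac{Y_i\,\partial_ar_\xi(X_i)}{1+Y_ir_\xi(X_i)} .$$

Given $\xi$, the summands are independent and centered, with variance $\int(\partial_ar_\xi)^2(1-r_\xi^2)^{-1}d\mu\le4/(3n)$. Thus $\mathbb ES_a^2\le7/3$, and orthogonality gives $\mathbb E\|\sum_aS_au_a\|^2\le7W/3$.

The estimator is a function of the sample alone. Integrating by parts in $\xi$ yields

$$\mathbb E\Big\langle r_\xi-\hat r,\sum_aS_au_a\Big\rangle=\sum_a\mathbb E\langle\partial_ar_\xi,u_a\rangle\ge\gamma W .$$

The Cauchy–Schwarz inequality concludes the proof. □

The second lemma is the only step in the proof of Theorem 3.4 that uses curvature. The function $s$ below may take very different sizes on $M$, so each of its dyadic level sets is smoothed at its own scale.

**Lemma 3.3** *Assume (A4). Let $(u_a)$ be admissible, and put $s=(\sum_au_a^2)^{1/2}$ and $b=70\sqrt{1+\kappa}$. There is a linear contraction $A$ of $L^2(\mu)$ such that*

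*(i) $\sum_a\langle Au_a,u_a\rangle\ge\frac12\|s\|^2$;*

*(ii) if $|z|\le s$, then $|Az|\le4$ and $Az$ is $b$-Lipschitz.*

**Proof**

By (S1), the $u_a$ have Lipschitz representatives, $s\le1$, and $|\nabla s|\le1$ almost everywhere. Let $\chi(x)=\cos(\frac\pi2\log_2x)$ for $\frac12\le x\le2$, and $\chi(x)=0$ otherwise. For integers $l\ge0$, put

$$\chi_l=\chi(2^ls),\qquad E_l=\{2^{-l-1}<s<2^{-l+1}\}.$$

Then $\sum_l\chi_l^2=1$ on $\{s>0\}$, and each point lies in at most two of the sets $E_l$. Since $|x\chi'(x)|\le3$, we have $s|\nabla\chi_l|\le3$ almost everywhere on $E_l$, and $\nabla\chi_l=0$ almost everywhere off $E_l$.

It follows that $\sum_a|\nabla(\chi_lu_a)|^2\le16\cdot\mathbf 1_{E_l}$. As $4^{-l}\le4s^2$ on $E_l$, we obtain

$$\sum_l4^{-l}\sum_a\|\nabla(\chi_lu_a)\|^2\le128\,\|s\|^2 .\tag{4}$$

Set $t_l=4^{-l}/256$ and

$$Az=\sum_l\chi_l\,P_{t_l}(\chi_lz).$$

The map $z\mapsto(\chi_lz)_l$ is a contraction from $L^2(\mu)$ to $\bigoplus_lL^2(\mu)$. The operator $A$ is the composition of this map, the contraction $\bigoplus_lP_{t_l}$, and the adjoint map. Hence $A$ is a contraction.

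*Proof of (i):* The spectral theorem gives $\langle P_tv,v\rangle\ge\|v\|^2-t\|\nabla v\|^2$ for $v\in H^1$. Apply this to $v=\chi_lu_a$ with $t=t_l$, sum over $l$ and $a$, and use (4).

*Proof of (ii):* We have $|\chi_lz|\le2^{1-l}$. Therefore $|P_{t_l}(\chi_lz)|\le2^{1-l}$ and, by (1),

$$|\nabla P_{t_l}(\chi_lz)|\le2\sqrt{\kappa+128}.$$

Also $|\nabla\chi_l|\le3\cdot2^{l+1}$. So the $l$-th term of $Az$ is bounded by $2^{1-l}$, and its gradient is bounded almost everywhere by $(12+2\sqrt{\kappa+128})\mathbf 1_{E_l}$. The partial sums are thus Lipschitz with constant $24+4\sqrt{\kappa+128}\le b$. They are bounded by 4 and converge uniformly. □

**Theorem 3.4 (Minimax risk.)** *Assume (A1) and (A4). For every $n\ge1$, the minimax risk over the laws satisfying (A2) and (A3) obeys*

$$\frac{4\cdot10^{-6}}{1+\kappa}\,\rho_n\le\mathcal R_n\le2\rho_n .$$

*In particular, if $\kappa=0$, then $\mathcal R_n\asymp\rho_n$. In that case the estimator $r_n$, with a bandwidth that minimizes (3) within a factor 2, is minimax up to an absolute constant.*

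**Proof**

The upper bound follows from Theorem 3.1.

For the lower bound, take an admissible family, with $s$, $A$ and $b$ as in Lemma 3.3. In the spirit of the Gaussian roundings used for Grothendieck's inequality, define

$$\Theta_\xi=\frac1s\sum_a\xi_au_a,\qquad r_\xi=\frac1b\,A\big(s\sin\Theta_\xi\big),$$

with $\Theta_\xi=0$ on $\{s=0\}$. By Lemma 3.3(ii), $r_\xi$ is 1-Lipschitz and $|r_\xi|\le\frac12$.

At each point, $A$ is a sum of at most two integrals against finite measures. We may therefore differentiate under the integral sign:

$$\partial_ar_\xi=\frac1b\,A\big(u_a\cos\Theta_\xi\big).$$

This derivative is continuous in $\xi$, and it is uniformly bounded by Lemma 3.3(ii). Since $A$ is a contraction, $\|\partial_ar_\xi\|^2\le\|u_a\|^2\le1/n$.

Wherever $s>0$, the variable $\Theta_\xi$ is standard Gaussian, so $\mathbb E\cos\Theta_\xi=e^{-1/2}$. Lemma 3.3(i) then gives

$$\sum_a\langle\mathbb E\,\partial_ar_\xi,u_a\rangle=\frac{e^{-1/2}}b\sum_a\langle Au_a,u_a\rangle\ge\frac{e^{-1/2}}{2b}\|s\|^2 .$$

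Apply Lemma 3.2, take the supremum over admissible families, and use Proposition 2.1:

$$\mathcal R_n\ge\frac{3}{28eb^2}\,U_n\ge\frac{3}{56eb^2}\,\rho_n\ge\frac{4\cdot10^{-6}}{1+\kappa}\,\rho_n .\qquad\square$$

The duality also gives an upper bound in which the bandwidth is optimized point by point. Let $\Pi_\lambda$ be the spectral projection of $-\Delta_\mu$ on $[0,\lambda]$, and let $\mathcal K_\lambda(p)$ be the value of its kernel at $(p,p)$. This value is finite by elliptic regularity, and nondecreasing in $\lambda$.

**Theorem 3.5 (Integrated pointwise bound.)** *Assume (A1). With no curvature assumption,*

$$\mathcal R_n\le C\int_Me_n\,d\mu,\qquad\text{where}\quad e_n(p)=\min\Big\{1,\ \inf_{\lambda>0}\Big(\frac1\lambda+\frac{\mathcal K_\lambda(p)}n\Big)\Big\}.$$

**Proof**

By Theorem 3.1 and Proposition 2.1, $\mathcal R_n\le4U_n$. Take an admissible family and keep the notation of Lemma 3.3. Inequality (4) did not use (A4). Put $\lambda_l=512\cdot4^l$ and

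$$D_l=\sum_a\big((I-\Pi_{\lambda_l})(\chi_lu_a)\big)^2 .$$

By (4), $\sum_l\int D_l\,d\mu\le\|s\|^2/4$. By orthogonality and (S2),

$$\sum_a\big(\Pi_{\lambda_l}(\chi_lu_a)\big)^2(p)=\sum_a\big\langle u_a,\chi_l\Pi_{\lambda_l}(p,\cdot)\big\rangle^2\le\frac{\mathcal K_{\lambda_l}(p)}n .$$

Hence $\chi_l^2s^2\le2\min\{s^2,\mathcal K_{\lambda_l}/n\}\mathbf 1_{E_l}+2D_l$.

On $E_l$ we have $s^2\le\min\{1,2048/\lambda_l\}$. By monotonicity, $\min\{1/\lambda_l,\mathcal K_{\lambda_l}/n\}\le1/\lambda+\mathcal K_\lambda/n$ for every $\lambda$. Therefore $\min\{s^2,\mathcal K_{\lambda_l}/n\}\le2048\,e_n$ on $E_l$. Summing over $l$ and integrating gives

$$\|s\|^2\le8192\int_M e_n\,d\mu+\tfrac12\|s\|^2 .\qquad\square$$

We turn to homogeneous manifolds, where smoother functions can also be treated. Write $\mathcal R_n^{(1)}=\mathcal R_n$. Let $\mathcal R_n^{(2)}$ be the minimax risk when (A3) is replaced by

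(A'3) $r$ is of class $C^2$, and $|\nabla r|$, $|\Delta r|$ and the Hilbert–Schmidt norm $|\nabla^2r|$ are at most 1.

Let $\mathcal N(\lambda)$ be the rank of $\Pi_\lambda$. Recall that $M$ is *normal homogeneous* if $M=G/H$ with the metric induced by a bi-invariant metric on a compact Lie group $G$. Such manifolds have nonnegative curvature.

**Theorem 3.6 (Homogeneous manifolds.)** *Let $M$ be closed and homogeneous, with $\mathrm{Ric}\ge0$ and $\mu$ uniform. For $m=1$ and every $n\ge1$,*

$$\mathcal R_n^{(m)}\asymp\eta_m,\qquad\text{where}\quad\eta_m=\sup_{\lambda\ge1}\min\Big\{\lambda^{-m},\frac{\mathcal N(\lambda)}n\Big\}.$$

*If $M$ is normal homogeneous, the same holds for $m=2$.*

**Proof**

*Upper bound:* Use the kernel of $\Pi_\lambda$ in Eq. (2). As in Theorem 3.1, and without using homogeneity,

$$\mathcal R_n^{(m)}\le\lambda^{-m}+\mathcal N(\lambda)/n .\tag{5}$$

If $\eta_m=1$, the zero estimator suffices. Otherwise $\mathcal N(\lambda)/n\le\eta_m$ for $1\le\lambda<\eta_m^{-1/m}$, and (5) gives $\mathcal R_n^{(m)}\le2\eta_m$.

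*Lower bound for $m=1$:* Fix $\lambda\ge1$. Let $(\phi_a)$ be an orthonormal basis of eigenfunctions for the range of $\Pi_\lambda$, and write $\mathcal N=\mathcal N(\lambda)$. The functions $\sum_a\phi_a^2$ and $\sum_a|\nabla\phi_a|^2$ are invariant under isometries, hence constant. The first equals $\mathcal N$ and the second is at most $\lambda\mathcal N$. Put

$$u_a=\alpha\phi_a/\sqrt{\mathcal N},\qquad\alpha^2=\tfrac14\min\{\lambda^{-m},\mathcal N/n\}.$$

This family is admissible and has mass $\alpha^2$. Thus $U_n\ge\eta_1/4$, and Proposition 2.1 and Theorem 3.4 apply.

*Lower bound for $m=2$:* Let $(Z_i)$ be the Killing fields associated with an orthonormal basis of the Lie algebra of $G$. They commute with $P_t$, and $|\nabla u|^2=\sum_i(Z_iu)^2$. If $Z$ is orthogonal to the isotropy algebra at $p$, its orbit through $p$ is a geodesic, so $\nabla^2u(Z,Z)=Z^2u$ at $p$. By polarization, $|\nabla^2u|^2\le\sum_{i,j}(Z_iZ_ju)^2$. Applying (1) twice, we get

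$$|\nabla^2P_{2t}z|^2\le\sum_j|\nabla P_t(Z_jP_tz)|^2\le\frac1{2t}P_t|\nabla P_tz|^2\le\frac{\sup z^2}{4t^2}.$$

Take $u_a$ as above with $m=2$, and set

$$t=1/\lambda,\qquad A=P_{2t}(I-t\Delta)^{-1},\qquad r_\xi=\alpha A\sin\Big(\sum_a\xi_a\phi_a/\sqrt{\mathcal N}\Big).$$

Both factors of $A$ are Markov operators, and $\Delta A=\lambda(A-P_{2t})$. Hence $|r_\xi|\le\alpha\le\frac12$, and each of $|\nabla r_\xi|$, $|\Delta r_\xi|$, $|\nabla^2r_\xi|$ is at most $2\alpha\lambda\le1$.

As in Theorem 3.4, $\|\partial_ar_\xi\|\le\|u_a\|$ and $\mathbb E\,\partial_ar_\xi=e^{-1/2}Au_a$. Finally, $\langle Au_a,u_a\rangle\ge\frac12e^{-2}\|u_a\|^2$. Lemma 3.2 gives $\mathcal R_n^{(2)}\ge c\alpha^2$. □

For $n\ge2$, $d\ge2$ and $m\in\{1,2\}$, define

$$\Lambda_m=\begin{cases}\max\Big\{1,\ \dfrac{\log n}{\log(ed/\log n)}\Big\}&\text{if }n\le e^d,\\[3mm] d\,n^{2/(d+2m)}&\text{if }n>e^d.\end{cases}$$

**Corollary 3.7** *Let $n\ge2$, $d\ge2$ and $m\in\{1,2\}$.*

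*(i) If $M$ is closed, $\mathrm{Ric}\ge g$ and $\mu$ is uniform, then $\mathcal R_n^{(m)}\le C\Lambda_m^{-m}$.*

*(ii) For the uniform design on any Stiefel manifold, scaled as in Example 2.3, $\mathcal R_n^{(m)}\asymp\Lambda_m^{-m}$.*

*(iii) For the standard Gaussian design on $\mathbb R^d$, $\mathcal R_n\asymp\Lambda_1^{-1}$.*

On a Stiefel manifold, the risk under (A'3) is thus of order $d^{-2}n^{-4/(d+4)}$ when $n>e^d$. For $n=d^j$ with $1\le j\le\sqrt d$, it is of order $j^{-2}$.

**Proof**

Put $F(\lambda)=\lambda\log(ed/\lambda)$, which is increasing on $(0,d]$.

*Step 1: upper bounds on $\mathcal N$.* Under the assumptions of (i), the heat trace of $M$ is at most that of the $d$-sphere with $\mathrm{Ric}=g$. This is the Bérard–Gallot comparison theorem [4, Chapter V]. The eigenvalues of that sphere are $j+j^2/(d-1)$, and their multiplicities $b_j$ satisfy $\sum_jb_jz^j=(1+z)(1-z)^{-d}$. For every $t>0$, therefore,

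$$\mathcal N(\lambda)\le e^{t\lambda}\sum_jb_je^{-t(j+j^2/d)} .$$

For $1\le\lambda\le d$, drop $j^2/d$ and take $e^{-t}=\lambda/(\lambda+d)$. This gives $\mathcal N(\lambda)\le2(2ed/\lambda)^\lambda$. For $\lambda\ge d$, use $j+j^2/d\ge2j\sqrt{\lambda/d}-\lambda$ and take $t=d/\lambda$. This gives $\mathcal N(\lambda)\le2e^{2d}(1-e^{-2\sqrt{d/\lambda}})^{-d}$. Hence

$$\log\mathcal N(\lambda)\le3F(\lambda)\quad(1\le\lambda\le d),\qquad\mathcal N(\lambda)\le(C\lambda/d)^{d/2}\quad(\lambda\ge d).\tag{6}$$

*Step 2: lower bounds on $\mathcal N$.* We show that, on $V_{q,k}$,

$$\log\mathcal N(C\lambda)\ge cF(\lambda)\quad(1\le\lambda\le d),\qquad\mathcal N(\lambda)\ge(c\lambda/d)^{d/2}\quad(\lambda>0).\tag{7}$$

By Bishop's volume bound, a maximal $2\delta$-separated set has at least $v_g(M)/(\omega_d(2\delta)^d)$ points. The open balls of radius $\delta$ around these points are disjoint. By Cheng's comparison theorem [7], the first Dirichlet eigenvalue of each is at most that of a Euclidean ball, hence at most $Cd^2/\delta^2$. Since $\omega_d\le(C/d)^{d/2}$ and $v_g(M)\ge6^{-d/2}$, the min-max principle gives the second bound in (7).

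For the first bound, let $\Psi(p)=p/\sqrt k$, a unit vector in $\mathbb R^{qk}$. Then

$$|d\Psi(v)|^2\le\frac4{k(q-2)}|v|_g^2\le\frac{12}d|v|_g^2 .$$

The coordinates $\psi_a$ of the tensor power $\Psi^{\otimes j}$ therefore satisfy $\sum_a\psi_a^2=1$ and $\sum_a|\nabla\psi_a|^2\le12j$. Consequently $\sum_a\|\Pi_{24j}\psi_a\|^2\ge\frac12$.

The operator $\sum_a\psi_a\otimes\psi_a$ has kernel $(\Psi(p)\cdot\Psi(p'))^j$. For fixed $p$, the function $p'\mapsto\Psi(p)\cdot\Psi(p')$ is centered and $\sqrt{12/d}$-Lipschitz. When $\mathrm{Ric}\ge g$, a centered 1-Lipschitz function exceeds $x$ in absolute value with probability at most $2e^{-x^2/2}$ [3, Chapter 5]. Schur's test then bounds the norm of the operator by $(Cj/d)^{j/2}$, so

$$\mathcal N(24j)\ge\tfrac12\big(d/(Cj)\big)^{j/2}.$$

Taking $j=\lfloor\lambda\rfloor$ proves the first bound in (7) for $\lambda\le c_1d$, where $c_1$ is a small absolute constant. For $c_1d\le\lambda\le d$, it follows from the second bound, because $F(\lambda)\le d$.

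*Step 3: proof of (i) and (ii).* Suppose first that $n\le e^d$. Put $\ell=\log(ed/\log n)\ge1$ and $y=\ell^{-1}\log n$. Then $F(\theta y)=\theta\ell^{-1}(\ell+\log\ell-\log\theta)\log n$, whence

$$F(\theta y)\le\theta(2-\log\theta)\log n\quad(\theta\le1),\qquad F(\theta y)\ge\frac{\theta\log n}{1+\log\theta}\quad(1\le\theta\le d/y).$$

For the upper bound, take a small absolute $\theta$ and $\lambda=\theta y$. If $\lambda<1$, the zero estimator suffices. Otherwise (6) gives $\mathcal N(\lambda)\le\sqrt n$. Since $n^{-1/2}\le Cy^{-m}$, the claim follows from (5).

For the lower bound, take a large absolute $\theta$. We have $\mathcal N(C\Lambda_m)\ge n$, by the first part of (7) if $\theta y\le d$, and by the second part otherwise. Thus $\eta_m\ge c\Lambda_m^{-m}$, and Theorem 3.6 applies.

Suppose now that $n>e^d$. For $\lambda=\theta\Lambda_m$,

$$n^{-1}(\lambda/d)^{d/2}=\theta^{d/2}d^m\Lambda_m^{-m}.$$

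With $\theta$ large, (7) gives $\eta_m\ge c\Lambda_m^{-m}$. With $\theta$ small, (5) and (6) give the upper bound, provided that $\lambda\ge d$. If $\lambda<d$, then $\Lambda_m\le Cd$. In that case we use the bound $Cd^{-m}$ already proved for the smaller sample size $\lfloor e^d\rfloor$.

*Step 4: proof of (iii).* The flat torus $\mathbb R^d/\mathbb Z^d$ also satisfies (7). The packing argument is unchanged, and $\mathcal N(4\pi^2j)\ge2^j\binom dj\ge(2d/j)^j$ for $1\le j\le d$. So $U_n\ge\eta_1/4\ge c/\Lambda_1$ on the torus.

Applying the normal distribution function to each coordinate gives a 1-Lipschitz map from $\mathbb R^d$ to the torus, which sends the Gaussian law to the uniform law. Admissible families pull back to admissible families of the same mass. Proposition 2.1 and Theorem 3.4 give the lower bound.

For the Gaussian design, the eigenvalues of $-\Delta_\mu$ are the integers $j\ge0$, with multiplicities generated by $(1-z)^{-d}$. The first part of (6) therefore holds, and Step 3 gives the upper bound for $n\le e^d$. By monotonicity in $n$, the bound extends to $n\le e^{C_1d}$ for any absolute $C_1$.

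For larger $n$ we use Theorem 3.5. Mehler's formula with $z=e^{-d/\lambda}$ gives, for $\lambda\ge d$,

$$\mathcal K_\lambda(p)\le z^{-\lambda}(1-z^2)^{-d/2}e^{z|p|^2/(1+z)}\le(C\lambda/d)^{d/2}e^{|p|^2/2}.$$

Put $w(p)=(e^{|p|^2/2}/n)^{2/(d+2)}$ and fix a small absolute $\theta$. Where $w\le\theta$, the choice $\lambda=\theta d/w$ gives $e_n\le Cw/d$. Gaussian integration and Markov's inequality yield

$$\int w\,d\mu\le e\,n^{-2/(d+2)},\qquad\mu(w>\theta)\le\theta^{-(d+2)/3}3^{d/2}n^{-2/3}.$$

Since $d\ge2$, the last quantity is at most $1/\Lambda_1$ when $n\ge e^{C_1d}$ and $C_1$ is large. Hence $\int e_n\,d\mu\le C/\Lambda_1$. □

Finally, Theorem 3.4 cannot hold with an absolute constant on all closed manifolds. Call an estimator *linear* if it has the form $\sum_iY_iW_i$, where the functions $W_i\in L^2(\mu)$ depend only on $X_1,\dots,X_n$.

**Proposition 3.8** *For every $\varepsilon>0$, there are a closed surface with uniform design and a sample size $n$ such that $\mathcal R_n\le\varepsilon$, while every linear estimator has maximal risk at least $1/200$.*

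**Proof**

Equip $\mathbb T^D=(\mathbb R/\mathbb Z)^D$ with Haar measure and the supremum distance, and let $\delta>0$ be small. Join two points of a fine regular grid when all their coordinates differ by at most one step, and give each edge the length of one step. The graph distance between grid points is then the supremum distance.

Replace the vertices by identical small spheres and the edges by identical thin tubes. The resulting closed surface $M$ splits into congruent cells of small diameter, one for each vertex. Mapping cells to grid cubes, we obtain a measure-preserving Borel bijection $M\to\mathbb T^D$ that changes distances by at most $\delta$. By inf-convolution with the distance, a 1-Lipschitz function into $[-1,1]$ on either space is uniformly within $\delta$ of such a function on the other.

By Austin's theorem [2, Theorem 1.2], every such function on $\mathbb T^D$ is within $\delta$ in $L^2$ of its conditional expectation given at most $J$ coordinates, where $J$ depends only on $\delta$. These conditional expectations are 1-Lipschitz. So the regression functions on $M$ have a $3\delta$-net in $L^2(\mu)$ with at most $B D^J$ elements, where $B$ also depends only on $\delta$. By Hoeffding's inequality, least squares over this net has risk at most $9\delta^2+C\sqrt{\log(BD^J)/n}$. Take $D=2n$, first $\delta$ small and then $n$ large. This gives $\mathcal R_n\le\varepsilon$.

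A linear estimator lies in a space of dimension at most $n$ that depends only on the design points. The $2n$ functions $(2\pi)^{-1}\sin(2\pi x_j)$ are 1-Lipschitz and orthogonal, with squared norm $1/(8\pi^2)$. One of them therefore has expected squared distance at least $1/(16\pi^2)$ from that space. The maximal risk is at least $(1/(4\pi)-\delta)^2$, which exceeds $1/200$ for small $\delta$. □

## 4 Concluding remarks

**Remark 4.1** The design need only be known up to bounded factors. Suppose that $X$ has an unknown law $\nu$ with $\beta^{-1}\mu\le\nu\le\beta\mu$, and measure the loss in $L^2(\nu)$. For $|Y|\le1$ and any design, the estimator of Forster and Warmuth [11] has expected excess risk at most $2N/n$ over a given $N$-dimensional space. Applied to the span of $\phi_1^h,\dots,\phi_{N(h)}^h$, it has risk at most $2\beta\|h\|^2+2N(h)/n$. In Lemma 3.2, the bound $7/3$ becomes $1+4\beta/3$, and changing the loss costs a factor $\beta$. Thus the minimax risk remains of order $\rho_n$, with constants depending only on $\beta$ and $\kappa$.

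**Remark 4.2** Theorem 3.4 also holds, with other absolute constants, for $Y=r(X)+\zeta$, where $|r|\le1$ and $\zeta$ is an independent standard Gaussian variable. Indeed $\mathbb E[Y^2|X]\le2$ in Theorem 3.1, and $\mathbb ES_a^2\le2$ in Lemma 3.2. Unlike [5], we do not treat unbounded regression functions or small noise levels.

**Remark 4.3** The bandwidth must be allowed to vary. For the Gaussian design in fixed dimension, $\mathcal N(\lambda)$ grows like $\lambda^d$. The bound (5) then gives only $n^{-1/(d+1)}$, whereas the minimax risk has order $n^{-2/(d+2)}$. The explicit bound of Theorem 3.5 recovers this order. We do not know whether that bound is sharp, up to an absolute constant, for every design with $\kappa=0$.
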